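# A Greedy Rule for Optimal and Efficient Best Arm Identification in All Linear Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract.*** Zaki, Mohan and Gopalan proposed GLUCB, a greedy algorithm for fixed confidence best arm identification in linear bandits. They bounded its sample complexity for two arms and for one family of three-arm problems. We keep its stopping test, change its sampling rule, and obtain a bound of the same form for every arm set. The new rule is in closed form, and it needs no design oracle, no rounding and no bound on the parameter. Apart from one addition per sample, its total computation is polylogarithmic in the number of samples. As $\delta\to0$, it can be run so that its expected sample complexity is within a factor $1+\varepsilon$ of the information-theoretic limit, while it stops within $O(1/\varepsilon)$ times that limit with probability $1-\delta$. We prove that no algorithm can make the second factor smaller than $1/(2\varepsilon)$, and that this obstruction is absent in unstructured bandits.

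## 1 Introduction

We study the problem of finding the maximiser of an unknown linear function over $K$ known vectors (arms) in $\mathbb R^d$, from noisy evaluations chosen one after another. The learner decides when to stop, and must be correct with probability at least $1-\delta$. Under Gaussian noise this takes about $2\rho\log(1/\delta)$ samples, where $\rho$ is the value of a minimax design problem that depends on the unknown parameter (Soare et al., 2014; Fiez et al., 2019). One would like to reach this limit with a rule that is cheap to compute.

The GLUCB algorithm of Zaki et al. (2019) is cheap to compute. It plays the arm that most reduces the variance of the gap between the empirical leader and one challenger. Related greedy rules appear in Soare et al. (2014) and Xu et al. (2018). The main theorem of Zaki et al. (their Theorem 4) concerns the arms $e_1,e_2,(\cos\omega,\sin\omega)$ with parameter $e_1$. For small $\omega$, it says that GLUCB stops within $O(\rho\beta^2)$ rounds with probability $1-\delta$, where $\beta^2\approx d\log t+\log(1/\delta)$ is the squared confidence radius. General arm sets are left as a conjecture.

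Other algorithms for the problem fall into two groups (Table 1).

The first group has high-probability guarantees, all carrying a factor $\log(1/\Delta_{\min})$. RAGE (Fiez et al., 2019) and Peace (Katz-Samuels et al., 2020) solve and round a design problem in each phase. PELEG (Zaki et al., 2020) avoids both steps, but its bound is quadratic in $\log(1/\delta)$.

The second group is optimal in expectation as $\delta\to0$. It includes LinGame (Degenne et al., 2020), which needs a bound on the parameter, and Lazy Track-and-Stop (Jedra and Proutiere, 2020), which calls a design oracle. Their guarantees do not give stopping within $O(\rho\log(1/\delta))$ rounds with probability $1-\delta$. Balagopalan et al. (2025) compare the two kinds of guarantee for unstructured bandits, and obtain both up to logarithmic factors.

**Our contributions and organization.** Section 3 describes *Soft-GLUCB*. It replaces the single challenger by a soft minimum over all challengers, and it uses its own greedy score to decide how finely to resolve the gaps.

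Section 4.1 extends the three-arm theorem of Zaki et al. to every instance and every $\delta$, for this rule (Theorem 2). The same theorem gives the exact leading constant in expectation. Two interleaved copies achieve the pair of factors $(1+\varepsilon,O(1/\varepsilon))$ stated in the abstract.

Section 4.2 shows that this pair is optimal up to a universal constant. For each instance, we determine the smallest expected cost compatible with a high-probability factor $C$, up to an additive universal constant in $C$. Its worst-case relative excess over the usual limit lies between $1/(2C)$ and $(1+o(1))/C$. For unstructured bandits the excess is zero once $C\ge36$.

## 2 Problem Statement and Notation

The arms $x_1,\dots,x_K$, $K\ge2$, are distinct and span $\mathbb R^d$. Pulling $x$ returns $\theta^Tx$ plus noise that is $1$-sub-Gaussian given the past and $x$. The parameter $\theta$ lies in the set $\Theta$ of all vectors with a unique best arm $a^*(\theta)$. We write $x_*$ for that arm, $\Delta_j=\theta^T(x_*-x_j)$ for the gaps, and
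$$\mathrm{Alt}(\theta)=\{\theta'\in\Theta:a^*(\theta')\ne a^*(\theta)\}.$$
An algorithm with stopping time $\tau$ is $\delta$-PAC if, for every $\theta\in\Theta$, it stops with a wrong answer with probability at most $\delta$.

For $N\in\mathbb R_+^K$ let $|N|=\sum_aN_a$ and $V(N)=\sum_aN_ax_ax_a^T$. Let $\|z\|_V^2=z^TVz$ and $\|y\|^2_{V^{-1}}=\sup_z(2y^Tz-z^TVz)$, a definition that also covers singular $V$. With $\mathcal P_K$ the probability simplex, set
$$\rho(\theta)=\min_{w\in\mathcal P_K}\max_{j\ne a^*}\frac{\|x_*-x_j\|^2_{V(w)^{-1}}}{\Delta_j^2},\qquad u_\delta=2\log\frac1\delta ,$$
and let $w^*(\theta)$ be a minimiser. Under standard Gaussian noise, $\delta$-PAC algorithms satisfy $\liminf_{\delta\to0}\mathbb E_\theta\tau/u_\delta\ge\rho(\theta)$ (see Degenne et al., 2020, Theorem 1).

We use two elementary facts. First, by the triangle inequality,
$$\|x_i-x_j\|_{V(w^*)^{-1}}\le\sqrt{\rho}\,(\Delta_i+\Delta_j)\quad\text{for all }i,j.\tag{1}$$
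Second, say that $N$ *separates* $\theta'$ from $\theta$ if $\|\theta'-\theta\|_{V(N)}\ge1$. The closure of $\mathrm{Alt}(\theta)$ is the union of the half-spaces $\{\theta':\theta'^T(x_*-x_j)\le0\}$, $j\neq a^*$. Hence
$$N\text{ separates all of }\mathrm{Alt}(\theta)\text{ from }\theta\iff\|x_*-x_j\|_{V(N)^{-1}}\le\Delta_j\ \text{ for all }j.\tag{2}$$

**Table 1.** Known guarantees, omitting constants, $\log\log$ factors and additive terms. Here $\mathcal W$ is a squared Gaussian width and $\lambda_0=\lambda_{\min}(\sum_ax_ax_a^T)$.

| Algorithm | With probability $1-\delta$ | In expectation, $\delta\to0$ | Sampling |
|---|---|---|---|
| GLUCB | $\rho\beta^2$ (special cases with $K\le3$) | – | greedy |
| RAGE | $\rho\log\frac K\delta\log\frac1{\Delta_{\min}}$ | – | oracle, rounding |
| Peace | $(\rho\log\frac1\delta+\mathcal W)\log\frac1{\Delta_{\min}}$ | – | oracle, rounding |
| PELEG | $\lambda_0^{-2}\rho\log^2\frac K\delta\log K\log\frac1{\Delta_{\min}}$ | – | no-regret learner |
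| LinGame | – | optimal | no-regret learner |
| Lazy Track-and-Stop | – | optimal | oracle |
| Soft-GLUCB (two copies) | $\rho\beta^2/\varepsilon$ | $(1+\varepsilon)\times$ optimal | greedy |

## 3 The Soft-GLUCB Algorithm

Fix $d$ arms that form a basis. Let $V_0$ be the sum of $xx^T$ over these arms, and let $G=\max_a\|x_a\|^2_{V_0^{-1}}\ge1$. Any basis may be used. A 2-approximate barycentric spanner (Awerbuch and Kleinberg, 2008) gives $G\le4d$.

The inputs are the error probability $\delta$, a probability $\alpha\in(0,1)$ of running long, and an accuracy $\eta\in(0,1/20]$. Define
$$L_t=d\log(3Gt),\qquad \beta_t^2=L_t+(1+\eta)\big(u_\delta+d\log(1+1/\eta)\big),\qquad\gamma_t^2=11L_t+4\log\frac1\alpha,$$
$$b_t^2=\frac{216\gamma_t^2}{\eta t},\qquad q=\Big\lceil\frac{\log K}\eta\Big\rceil,\qquad\zeta=\frac\eta{q+1}.$$
For $t\ge1$ we have $L_t\ge d\max(1,\log t)$. Also, $t/L_t$ increases and $b_t$ decreases in $t$.

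### 3.1 Ingredients of the Soft-GLUCB algorithm

The algorithm runs in short epochs. At the start of each epoch it computes the Gram matrix $V$ and the least squares estimate $\hat\theta$ from all $t$ samples so far. It then fixes a leader $h\in\arg\max_a\hat\theta^Tx_a$, and sets $y_j=x_h-x_j$ and $\hat\Delta_j=\hat\theta^Ty_j\ge0$ for $j\ne h$. We write $W$ for the Gram matrix of the current epoch alone.

**Definition 1 (Soft overlap score).** For a *floor* $\varphi>0$ and $j\ne h$, let
$$U_j=\max(\hat\Delta_j,\varphi),\quad\sigma_j=\|y_j\|_{W^{-1}},\quad Z_j=\frac{U_j^2}{\sigma_j^2},\quad\Phi=\Big(\sum_{j\ne h}Z_j^{-q}\Big)^{-1/q},\quad p_j=\Big(\frac\Phi{Z_j}\Big)^q.$$
The score of arm $x$ is
$$g(x)=\Phi\sum_{j\ne h}p_j\frac{(x^TW^{-1}y_j)^2}{\sigma_j^2}.$$

The $p_j$ sum to one. The potential $\Phi$ is at most $\min_jZ_j$, and it is nondecreasing in $W$ and in $\varphi$. Greedy ascent on a soft minimum is a classical device for covering problems (Young, 1995). Katz-Samuels et al. (2020) offset estimated gaps in a similar way, on a fixed geometric schedule.

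The next result compares the score with a design problem that the algorithm never solves:
$$v(\varphi)=\min_{w\in\mathcal P_K}\max_{j\ne h}\|y_j\|^2_{V(w)^{-1}}/U_j^2 .$$
All proofs are in the Appendix.

**Proposition 1.** *For every $W\succ0$ and $\varphi>0$:*

1. $\max_ag(x_a)\ge e^{-\eta}/v(\varphi)$.
2. *Pulling $x$ a total of $m$ times increases $\Phi$ by at least $m\,g(x)/\big(1+(q+1)m\|x\|^2_{W^{-1}}\big)$.*

A high score therefore guarantees progress. A low score certifies that the current floor is too expensive for every design, and the algorithm responds by doubling the floor.

**Stopping rule:** as in GLUCB, stop when the confidence ellipsoid lies inside the cone of the leader.

**Sampling rule:** double the floor until the best score reaches $b_t^2$, then play the arm with the best score.

**Recommendation rule:** return the leader.

> **Algorithm 1: Soft-GLUCB$(\delta,\alpha,\eta)$**
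>
> Pull each basis arm once. Then repeat the following epoch, where $t$ is the number of pulls made before the epoch starts.
>
> 1. Compute $V,\hat\theta,h$. If $\hat\Delta_j>\beta_t\|y_j\|_{V^{-1}}$ for all $j\ne h$, return $h$.
> 2. Set $n=\lceil\eta t/L_t\rceil$ and $\varphi=\varphi_0:=b_t\min_{j\ne h}\|y_j\|_{V_0^{-1}}/\sqrt G$. Pull each basis arm once, so that $W=V_0$.
> 3. Repeat the following until $n$ *counted* pulls have been made, updating $W$ each time.
>    - While $\max_ag(x_a)<b_t^2$, double $\varphi$.
>    - Choose an arm $x$ maximising $g$, and let $\ell=\|x\|^2_{W^{-1}}$.
>    - If $\ell>\zeta$, pull $x$ once. This pull is not counted.
>    - Otherwise make $\lfloor\zeta/\ell\rfloor$ counted pulls of $x$, or fewer if the total reaches $n$.

Basis pulls are not counted. All pulls of an epoch are determined when it starts.

## 4 Analysis of Soft-GLUCB

We begin with correctness.

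**Theorem 1.** *Soft-GLUCB is $\delta$-PAC.*

### 4.1 Sample complexity for any number of arms

**Theorem 2.** *For every arm set, every $\theta\in\Theta$ and every integer $T\ge d$ such that*
$$T>(1+9\eta)\,\rho(\theta)\beta_T^2+\frac{4300\,\rho(\theta)\gamma_T^2}{\eta}+\frac{13\,d^2\log^3(3GT)\log K}{\eta^3},\tag{3}$$
*Soft-GLUCB satisfies $\mathbb P_\theta(\tau>T)\le\alpha/T^2$.*

**Note 1.** Take $\alpha=\delta$ and $\eta=1/20$. Then $\gamma_T^2\le11\beta_T^2$, so the right side of (3) is $O(\rho\beta_T^2+d^2\log^3(3GT)\log K)$, with a universal constant. Up to the additive term, which involves neither the gaps nor $\delta$ except through $\log T$, this is the order obtained by Zaki et al. on their three-arm family.

Three lemmas lead to the theorem. For the analysis, let sampling continue after the stopping test is met. Epoch $r\ge0$ starts at time $t_r$ (so $t_0=d$), with Gram matrix $V_r$ and estimate $\hat\theta_r$. It makes $n_r$ counted pulls and ends with $W=W_r$. Put
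$$Q_r=\|\hat\theta_r-\theta\|^2_{V_r},\qquad s_r=\|\hat\theta_r-\theta\|_{W_r},\qquad z_r=\min_j\sqrt{Z_j}\ \text{ at the end of the epoch}.$$
Call the epoch *regular* if $W_r\preceq V_r$.

The first lemma bounds the total prediction error.

**Lemma 1.** *With probability at least $1-\delta$, $Q_r\le\beta_{t_r}^2$ for all $r$. For each $T\ge d$, with probability at least $1-\alpha/T^2$,*
$$Q_r+\frac13\sum_{k<r,\ k\text{ regular}}s_k^2\le\gamma_T^2\quad\text{whenever }t_r\le T.\tag{4}$$

The second bounds the overhead.

**Lemma 2.** *At most $3L_T^2/(d\eta)$ epochs start by time $T$. Up to time $T$, each epoch makes at most $3L_T/\zeta$ uncounted pulls and at most $4L_T/\zeta$ greedy choices.*

The third is the key step. If the prediction error of an epoch is small, its leader is correct and its samples are nearly as useful as those of the optimal design. Every other regular epoch can be charged to (4), apart from some early ones. Paying for exploration with prediction error is in the spirit of Foster et al. (2021).

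**Lemma 3.** *If $b_{t_r}^2\le1/(8\rho)$ and $s_r\le z_r/6$, then the leader of epoch $r$ is $a^*$, and for all $j\ne a^*$,*
$$\frac{\Delta_j}{\|x_*-x_j\|_{W_r^{-1}}}\ge e^{-\eta}\sqrt{n_r/\rho}-2s_r.$$

We now give a name to the asymptotic form of the guarantee of Zaki et al.

**Definition 2.** A family of $\delta$-PAC algorithms has *tail ratio* $C$ if, for every $\theta\in\Theta$ and $c>C$, we have $\mathbb P_\theta(\tau>c\rho(\theta)u_\delta)\le\delta$ for all small $\delta$.

**Corollary 1.** *Let $c_0=2\cdot10^5$. The following hold for every arm set.*

1. *With $\alpha=\delta$ and $\eta=1/20$, Soft-GLUCB has tail ratio $c_0$, and $\mathbb E_\theta\tau\le c_0\rho(\theta)u_\delta$ for small $\delta$.*
2. *With $\alpha=1/2$ and $\eta=\min(1/20,u_\delta^{-1/4})$, it has $\limsup_{\delta\to0}\mathbb E_\theta\tau/u_\delta\le\rho(\theta)$.*
3. *Run both versions on separate samples, with $\delta/2$ in place of $\delta$. Give the first a fraction $\varepsilon/(1+\varepsilon)$ of the pulls, and return the first answer produced. This family is $\delta$-PAC, has tail ratio $c_0(1+1/\varepsilon)$, and satisfies $\limsup_{\delta\to0}\mathbb E_\theta\tau/u_\delta\le(1+\varepsilon)\rho(\theta)$.*

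**Note 2 (Computation).** The score is a quadratic form in $x$, so all $K$ scores cost $O(Kd^2)$ operations. Let $D=\min_{i\ne j}\|x_i-x_j\|_{V_0^{-1}}$. The uniform design on the basis gives $v(\varphi)\le4dG/\varphi^2$, so by Proposition 1 an epoch has $O(\log(4dG/D))$ doublings. By Lemma 2, a whole run costs one addition per sample plus $\tilde O(Kd^4/\eta^3)$ operations, where $\tilde O$ hides logarithms of $\tau,K,G$ and $1/D$. GLUCB, in contrast, scans all arms for every sample.

### 4.2 Lower bound

In this subsection the noise is standard Gaussian. We show that the factor $1/\varepsilon$ in Corollary 1 is necessary.

The reason is as follows. An algorithm with tail ratio $C$ must stop on $\theta'$ by time $C\rho(\theta')u_\delta$. So when the data resemble $\theta$, it must have ruled out $\theta'$ by that time. Easy alternatives thus have early deadlines, and the optimal design for $\theta$ may miss them.

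**Definition 3.** A *schedule* is a coordinatewise nondecreasing map $N:[0,\infty)\to\mathbb R_+^K$ with $N(0)=0$ and $|N(t)|-|N(s)|\le t-s$ for $s\le t$. Its *cost* is $|N(\infty)|$. It is *$C$-feasible for $\theta$* if $N(C\rho(\theta'))$ separates $\theta'$ from $\theta$ for every $\theta'\in\mathrm{Alt}(\theta)$. Let $\rho_C(\theta)$ be the infimum of the costs of such schedules.

By (2), $\rho_C\ge\rho$.

**Theorem 3.** *Fix an arm set.*

1. *Every family with tail ratio $C$ has $\liminf_{\delta\to0}\mathbb E_\theta\tau/u_\delta\ge\rho_C(\theta)$ for all $\theta\in\Theta$.*
2. *For $C\ge16$, there is a family with tail ratio $C+c_0+9$ and $\limsup_{\delta\to0}\mathbb E_\theta\tau/u_\delta\le\rho_C(\theta)$ for all $\theta\in\Theta$.*

**Theorem 4.** *Let $C\ge16$.*

1. *On every instance, $\dfrac{\rho_C(\theta)}{\rho(\theta)}\le1+\dfrac{1+4/\sqrt C}{C-5-\sqrt C}$.*
2. *The supremum of $\rho_C(\theta)/\rho(\theta)$ over arm sets and parameters is at least $1+\dfrac1{2C}$.*
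3. *If the arms are the standard basis and $C\ge36$, then $\rho_C=\rho$.*

Part 1 rests on the fact that one design rules out all easy alternatives at once, however different their own optimal designs may be.

**Lemma 4.** *For every $\theta\in\Theta$ and $s>0$, there is $F(s)\in\mathbb R_+^K$ with $|F(s)|=2s$ that separates from $\theta$ every $\theta'\in\mathrm{Alt}(\theta)$ with $\rho(\theta')\le s$.*

Theorems 3 and 4 immediately give the following.

**Corollary 2.** *Consider algorithms with $\limsup_{\delta\to0}\mathbb E_\theta\tau/u_\delta\le(1+\varepsilon)\rho(\theta)$ on all instances. The best tail ratio they can guarantee on all arm sets lies between $1/(2\varepsilon)$ and $(1+o(1))/\varepsilon$ as $\varepsilon\to0$. In particular, no exactly asymptotically optimal algorithm has a universal tail ratio on linear bandits. On unstructured bandits, such an algorithm exists.*

## 5 Conclusion and future work

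A closed-form greedy rule gives the guarantee of Zaki et al. on every linear bandit, together with a nearly optimal expectation. The balance it strikes between the two is optimal up to a universal constant.

The results have several limitations. They concern a modified sampling rule, and we make no claim about GLUCB itself. Our constants are far larger than those in the three-arm theorem, and we have run no experiments. The radius $\beta_t^2$ still contains $d\log t$, so RAGE and Peace can have smaller bounds when $\delta$ is moderate and $\log K\ll d$. The algorithm of Theorem 3(2) is not claimed to be efficient. Making it so, and closing the factor of two in Corollary 2, are left open.

## 6 Appendix

If $V$ is the Gram matrix of at most $t$ pulls, then $\mathrm{tr}(V_0^{-1}V)\le Gt$. Hence
$$\log(\det V/\det V_0)\le L_t.\tag{5}$$

### 6.1 Proof of Proposition 1

*Part 1.* Let $w$ attain $v=v(\varphi)$. By Cauchy–Schwarz,
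$$\sigma_j^2=y_j^TW^{-1}y_j\le\|y_j\|_{V(w)^{-1}}\|W^{-1}y_j\|_{V(w)}\le\sqrt v\,U_j\|W^{-1}y_j\|_{V(w)}.$$
Therefore
$$\sum_aw_ag(x_a)=\Phi\sum_jp_j\frac{\|W^{-1}y_j\|_{V(w)}^2}{\sigma_j^2}\ge\frac1v\sum_jp_j\frac\Phi{Z_j}=\frac1v\sum_jp_j^{1+1/q}.$$
By convexity, the last sum is at least $K^{-1/q}\ge e^{-\eta}$.

*Part 2.* Let $\ell=\|x\|^2_{W^{-1}}$. By Sherman–Morrison, the pulls multiply $\sigma_j^2$ by $1-f_j$, where
$$f_j=\frac{m(x^TW^{-1}y_j)^2}{(1+m\ell)\sigma_j^2}\le\bar f:=\frac{m\ell}{1+m\ell}.$$
We have $(1-f_j)^q\le1/(1+qf_j)\le1-qf_j/(1+q\bar f)$. Put $f=\sum_jp_jf_j/(1+q\bar f)$. The new potential $\Phi'$ satisfies
$$(\Phi/\Phi')^q=\sum_jp_j(1-f_j)^q\le1-qf\le e^{-qf}.$$
Hence $\Phi'-\Phi\ge\Phi f=m\,g(x)/(1+(q+1)m\ell)$. ∎

Counted pulls have $(q+1)m\ell\le\eta$, and nothing in an epoch decreases $\Phi$. So, if every arm chosen greedily in epoch $r$ has score at least $\underline g$, then
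$$z_r^2\ge n_r\,\underline g/(1+\eta).\tag{6}$$
By construction, $\underline g=b_{t_r}^2$ is always allowed.

### 6.2 Proof of Lemma 1 and Theorem 1

We use the method of mixtures (Abbasi-Yadkori et al., 2011) one epoch at a time. Fix $c\in(0,1)$ and condition on the history at time $t_r$. Write $V=V_r$, $W=W_r$, $V'=V+W$ and $e=\hat\theta_r-\theta$.

We have $V'(\hat\theta_{r+1}-\theta)=Ve+\xi$, where $\xi$ is the sum of the pulled arms weighted by their noises. The pulls are determined at time $t_r$, so $\mathbb E\exp(z^T\xi)\le\exp(\|z\|_W^2/2)$ for every $z$. Take an independent $z\sim\mathcal N(0,cV'^{-1})$. Then
$$\mathbb E\exp(cQ_{r+1}/2)=\mathbb E\exp\big(z^T(Ve+\xi)\big)\le\mathbb E\exp\big(z^TVe+\|z\|_W^2/2\big).$$
The last Gaussian integral equals
$$\Big(\frac{\det V'}{\det(V'-cW)}\Big)^{1/2}\exp\Big(\frac c2\|Ve\|^2_{(V+(1-c)W)^{-1}}\Big).$$

Since $V'-cW=(1-c)V'+cV$, concavity of $\log\det$ bounds the first factor by $(\det V'/\det V)^{c/2}$. The squared norm in the second factor is at most $Q_r$. If $c=1/2$ and $W\preceq V$, it is at most $Q_r-s_r^2/3$, because $(I+M/2)^{-1}\preceq I-M/3$ for $0\preceq M\preceq I$. The same integral for the initial basis pulls (with $V=0$, $W=V_0$) gives $\mathbb E\exp(cQ_0/2)\le(1-c)^{-d/2}$.

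Let $\Lambda_r=\log(\det V_r/\det V_0)\le L_{t_r}$. We have shown that
$$\exp\Big(\frac c2(Q_r-\Lambda_r)\Big)\qquad\text{and}\qquad\exp\Big(\frac14\Big(Q_r-\Lambda_r+\frac13\sum_{k<r,\ k\text{ regular}}s_k^2\Big)\Big)$$
are supermartingales, with initial means at most $(1-c)^{-d/2}$ and $2^{d/2}$.

Ville's inequality for the first, with $c=1/(1+\eta)$, gives the first claim. For the second, it shows that with probability at least $1-\alpha/T^2$ the left side of (4) is at most
$$L_T+2d\log2+8\log T+4\log(1/\alpha)\le\gamma_T^2 .$$

Finally, if $Q_r\le\beta_{t_r}^2$ and the algorithm stops at $t_r$, then $\theta^Ty_j\ge\hat\Delta_j-\beta_{t_r}\|y_j\|_{V_r^{-1}}>0$ for all $j\ne h$. So $h=a^*$, which proves Theorem 1. ∎

### 6.3 Proof of Lemma 2

While $t_r\le T$ we have $t_{r+1}\ge(1+\eta/L_T)t_r$. So at most $1+2L_T\log T/\eta\le3L_T^2/(d\eta)$ epochs start by time $T$.

An uncounted greedy pull increases $\log\det W$ by at least $\log(1+\zeta)\ge\zeta/2$. By (5), an epoch has at most $2L_T/\zeta$ such pulls up to time $T$. It also has $d\le L_T/\zeta$ basis pulls.

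Each greedy choice, except possibly the last one made by time $T$, leads to $m$ pulls with $m\ell\ge\zeta/2$. It therefore increases $\log\det W$ by at least $\zeta/3$. So there are at most $1+3L_T/\zeta\le4L_T/\zeta$ choices. ∎

### 6.4 Proof of Lemma 3

Drop the index $r$ and write $b=b_{t_r}$. Let $\varphi$, $U_j$ and $\sigma_j$ take their values at the end of the epoch, and put $\kappa=s/z\le1/6$. For $j\ne h$,
$$|\hat\Delta_j-\theta^Ty_j|\le s\sigma_j\le\kappa U_j.\tag{7}$$
If $h\ne a^*$, then $\Delta_h=-\theta^Ty_{a^*}\le-\hat\Delta_{a^*}+\kappa U_{a^*}\le\kappa\varphi$. So $\Delta_h\le\kappa\varphi$ in all cases, and
$$\Delta_h+\Delta_j=2\Delta_h+\theta^Ty_j\le\hat\Delta_j+3\kappa U_j\le\hat\Delta_j+U_j/2.\tag{8}$$

*The floor was never doubled.* The right side of (8) is at most $2\max(\hat\Delta_j,\varphi/2)$. By (1), $v(\varphi/2)\le4\rho$. By Proposition 1, the best score at floor $\varphi/2$ is at least $e^{-\eta}/(4\rho)>b^2$ for every $W$. The floor was therefore not doubled from $\varphi/2$ to $\varphi$, so $\varphi=\varphi_0$ throughout the epoch.

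*The leader is correct and the floor is inactive.* We have $V(w^*)\preceq GV_0$. So (1) gives, for all $j\ne h$,
$$\Delta_h+\Delta_j\ge\frac{\|y_j\|_{V_0^{-1}}}{\sqrt{G\rho}}\ge\frac{\varphi_0}{b\sqrt\rho}\ge\sqrt8\,\varphi_0.$$
If $h\ne a^*$, the choice $j=a^*$ contradicts $\Delta_h\le\kappa\varphi_0$. Thus $h=a^*$. Moreover, (8) now gives $\frac32U_j\ge\sqrt8\,\varphi_0$. Hence $U_j>\varphi_0$, that is, $U_j=\hat\Delta_j$.

*The rate is nearly optimal.* By (7), $\Delta_j\le(1+\kappa)U_j$, so $v(\varphi_0)\le(1+\kappa)^2\rho$. Proposition 1 and (6) give
$$z^2\ge\frac{e^{-2\eta}n}{(1+\kappa)^2\rho},\qquad\text{that is,}\qquad z+s\ge e^{-\eta}\sqrt{n/\rho}.$$
Finally, $\Delta_j\ge\hat\Delta_j-s\sigma_j\ge(z-s)\sigma_j$. ∎

### 6.5 Proof of Theorem 2

Suppose that (4) holds and $\tau>T$. We show that (3) fails. Write $L,\beta,\gamma$ for $L_T,\beta_T,\gamma_T$, and let $R$ be the last index with $t_R\le T$. We divide epochs $0,\dots,R$ into four classes.

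*Epoch $R$ and the irregular epochs.* An irregular epoch at least doubles $\det V_r$. By (5), this class has at most $1+L/\log2\le2.5L$ epochs. Each has $n_r\le\eta T/L+1$. Together they have at most $2.5\eta T+2.5L$ counted pulls.

*Early epochs, with $b_{t_r}^2>1/(8\rho)$.* These have $t_r<1728\rho\gamma^2/\eta$. Since $n_r\le t_r$, together they have at most $3456\rho\gamma^2/\eta$ counted pulls.

*Regular epochs $r<R$ with $s_r>z_r/6$.* By (6), $z_r^2\ge n_rb_T^2/2$, so $n_r\le72s_r^2/b_T^2$. By (4), together they have at most $216\gamma^2/b_T^2=\eta T$ counted pulls.

*The remaining epochs.* These are regular and complete, and Lemma 3 applies to them. Let $n_{\rm good}$ be their total number of counted pulls. The map
$$V\mapsto\|y\|_{V^{-1}}^{-2}=\min\{z^TVz:y^Tz=1\}$$
is monotone and superadditive. Summing over these epochs, and then using the triangle inequality and (4), we get for all $j\neq a^*$
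$$\frac{\Delta_j}{\|x_*-x_j\|_{V_R^{-1}}}\ge\Big(\sum_r\big(e^{-\eta}\sqrt{n_r/\rho}-2s_r\big)_+^2\Big)^{1/2}\ge e^{-\eta}\sqrt{n_{\rm good}/\rho}-2\sqrt3\,\gamma .$$

Suppose the right side exceeded $\beta+\gamma$. Then $Q_R\le\gamma^2$ would give $\hat\theta_R^T(x_*-x_j)>\beta\|x_*-x_j\|_{V_R^{-1}}$ for all $j\ne a^*$, and the algorithm would stop by time $t_R\le T$. Hence
$$n_{\rm good}\le e^{2\eta}\rho(\beta+4.5\gamma)^2\le e^{2\eta}(1+\eta)\rho\beta^2+24\rho\gamma^2/\eta.$$

By Lemma 2 and $q+1\le1.15\log K/\eta$, at most $d+10.4L^3\log K/(d\eta^3)$ of the first $T$ pulls are uncounted. Adding all contributions,
$$(1-3.5\eta)T\le e^{2\eta}(1+\eta)\rho\beta^2+\frac{3480\rho\gamma^2}\eta+\frac{10.5L^3\log K}{d\eta^3}.$$
We have $1-3.5\eta\ge0.825$. The function $e^{2\eta}(1+\eta)/(1-3.5\eta)$ is convex, equals $1$ at $0$, and is below $1.45$ at $1/20$. It is therefore at most $1+9\eta$. Dividing by $1-3.5\eta$ shows that (3) fails, and Lemma 1 completes the proof. ∎

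### 6.6 Proof of Corollary 1

If (3) holds for all integers $T\ge\bar T$, where $\bar T\ge d$ is an integer, then
$$\mathbb E\tau\le\bar T+\sum_{T\ge\bar T}\alpha/T^2\le\bar T+2.$$

In part 1, the right side of (3) is at most $172002\rho u_\delta+O(\log^3T)$. So we may take $\bar T=\lceil1.9\cdot10^5\rho u_\delta\rceil$ for small $\delta$.

In part 2, the right side is $(1+o(1))\rho u_\delta+O(u_\delta^{3/4}\log^3T)$. So for any $c>1$ we may take $\bar T=\lceil c\rho u_\delta\rceil$ for small $\delta$.

In part 3, the error probabilities add. If the two copies need $\tau_1$ and $\tau_2$ pulls, then $\tau\le\min\{(1+1/\varepsilon)(\tau_1+1),(1+\varepsilon)(\tau_2+1)\}$. ∎

### 6.7 Proof of Lemma 4

By compactness of $\{N:|N|=2s\}$, it suffices to treat finitely many alternatives $\theta_1,\dots,\theta_n$. Put
$$N_k=s\,w^*(\theta_k),\qquad A_k=V(N_k),\qquad M_{ki}=\|\theta_i-\theta\|_{A_k}^2 .$$
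We claim that $M_{ki}+M_{ik}\ge1$ for all $i,k$. Let $a=a^*(\theta_k)$ and $a'=a^*(\theta_i)$.

Suppose $a\ne a'$. Let $y=x_a-x_{a'}$, $\mu=\theta_k^Ty>0$, $\mu'=-\theta_i^Ty>0$ and $z=\theta^Ty$. Since both complexities are at most $s$, we have $\|y\|_{A_k^{-1}}\le\mu$ and $\|y\|_{A_i^{-1}}\le\mu'$. Two applications of Cauchy–Schwarz give
$$M_{ki}+M_{ik}\ge\frac{(\mu'+z)^2}{\mu^2}+\frac{(\mu-z)^2}{\mu'^2}\ge\frac{(\mu+\mu')^2}{\mu^2+\mu'^2}\ge1.$$

Suppose $a=a'$. Let $y=x_a-x_{a^*(\theta)}$, $\mu=\theta_k^Ty>0$ and $\mu'=\theta_i^Ty>0$. The same norm bounds hold, and $\theta^Ty<0$. So $M_{ki}+M_{ik}\ge\mu'^2/\mu^2+\mu^2/\mu'^2\ge2$.

By the claim, $\max_k(Mp)_k\ge p^TMp\ge1/2$ for every probability vector $p$. The minimax theorem gives a probability vector $\pi$ with $\sum_k\pi_kM_{ki}\ge1/2$ for all $i$. Take $F(s)=2\sum_k\pi_kN_k$. ∎

### 6.8 Proof of Theorem 4

*Part 1.* Rescale $\theta$ so that $\rho(\theta)=1$. Let $a=1/(C-5-\sqrt C)$ and $\sigma=a/\sqrt C$, and fix an integer $n\ge1/a$. Play three stages at unit speed.

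1. For each $k\ge0$, play $F(2^{-k}\sigma)$ during the interval $[2^{1-k}\sigma,2^{2-k}\sigma]$. This stage takes time $4\sigma$.
2. Play $\frac1n\sum_{i=1}^nF\big(\frac{ia}{n+1}\big)$. This takes time $a$.
3. Play $w^*(\theta)$ for one unit of time.

The cost is $1+a+4\sigma$, as claimed. To check feasibility, let $\theta'\in\mathrm{Alt}(\theta)$ and $s=\rho(\theta')$.

If $s\le\sigma$, stage 1 separates $\theta'$ by time $8s\le Cs$.

Now let $s>\sigma$. Stage 2 contributes at least $1-s(n+1)/(na)\ge1-s(1+1/a)$ to $\|\theta'-\theta\|^2_{V(N)}$. By (2), the first $t\le1$ units of stage 3 contribute at least $t$. So $\theta'$ is separated by time
$$4\sigma+a+s(1+1/a)\le s\,(4+\sqrt C+1+1/a)=Cs.$$

*Part 2.* As in Carpentier and Locatelli (2016), each alternative raises one arm. Here the linear structure makes these alternatives much easier than the original instance.

Fix $n\ge1$ and $\mu\in(0,1)$. Put $\kappa^2=nC$ and $\omega=\mu/\kappa^2$. Work in $\mathbb R^{n+2}$ with orthonormal basis $e_0,\dots,e_n,f$. The arms are:

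- *candidates:* $0$, $z_0=\omega^{n+1}e_0$, and $z_i=\omega^ie_i$ for $1\le i\le n$;
- *broad probes:* $f+\sum_{i=0}^n\pm e_i$, for all choices of signs;
- *narrow probes:* the pairs $f\pm\kappa e_i$, for $1\le i\le n$.

Let $\theta=-\sum_{i=0}^ne_i-Mf$, and let $\theta_i=\theta+(1+\mu)e_i$ for $1\le i\le n$. For large $M$, the best arms of $\theta$ and $\theta_i$ are $0$ and $z_i$. The two kinds of design used below are nonsingular and do not depend on $M$. So for large $M$ they satisfy the inequalities in (2) for every probe, and only the candidates need checking.

The uniform design on the broad probes has $V=I$. This shows $\rho(\theta)\le1$.

For $\theta_i$, put mass $\kappa^{-2}$ on each narrow pair $j<i$, mass $(\kappa\mu)^{-2}$ on pair $i$, and mass $\kappa^{-2}$ on the broad probes, uniformly within each group. The Gram matrix is diagonal. Its entries are at least $1$ in coordinates $1\le j<i$, at least $\mu^{-2}$ in coordinate $i$, and at least $\kappa^{-2}$ everywhere.

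The squared norm of $z_i-0$ is thus at most $\mu^2\omega^{2i}$, which is its squared gap. For another candidate, of length $\omega^k$, the squared gap is $(\mu\omega^i+\omega^k)^2$. The squared norm of its difference with $z_i$ is at most
$$\mu^2\omega^{2i}+\omega^{2k}\quad(k<i),\qquad\quad\mu^2\omega^{2i}+\kappa^2\omega^{2k}\le\mu^2\omega^{2i}+\mu\omega^{i+k}\quad(k>i).$$
Both are at most the squared gap. Hence $C\rho(\theta_i)\le(i+\mu^{-2})/n$.

Now take a $C$-feasible schedule for $\theta$. Let $m_i$ be its total mass on narrow pair $i$, and $m_0$ its total mass on the candidates and broad probes. It separates $\theta+(1+\mu')e_0$ for all small $\mu'>0$, which forces $m_0\ge1$. It separates $\theta_i$ by time $C\rho(\theta_i)$, which forces
$$(1+\mu)^2\big(C\rho(\theta_i)+\kappa^2m_i\big)\ge1.$$
Summing over $i$, its cost is at least
$$1+\frac1C\Big(\frac1{(1+\mu)^2}-\frac{n+1}{2n}-\frac1{n\mu^2}\Big).$$
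Let $n\to\infty$ and then $\mu\to0$.

*Part 3.* Let $h=a^*(\theta)$ and $N^*=\rho(\theta)w^*(\theta)$. The optimality conditions (Garivier and Kaufmann, 2016) are
$$1/N_h^*+1/N_j^*=\Delta_j^2\quad(j\ne h),\qquad (N_h^*)^2=\sum_{j\ne h}(N_j^*)^2 .$$
Thus $\max_{j\ne h}N_j^*\le N_h^*\le\sum_{j\ne h}N_j^*$ and $1/N_j^*\le\Delta_j^2\le2/N_j^*$.

Use the schedule $n_a=\min(N_a^*,\nu)$, raising $\nu$ so that $|n|$ grows at unit speed until $n=N^*$. Its cost is $\rho(\theta)$, and $|n|\le2\sum_{j\ne h}n_j$ at all times.

Suppose that $\nu>0$ and that $n$ does not separate some $\theta'\in\mathrm{Alt}(\theta)$, with best arm $i$ and gaps $\Delta_j'$. Then $n\ne N^*$, so $n_h=\nu$. For $j\ne h$,
$$|(\theta'-\theta)^T(e_h-e_j)|<\sqrt{1/\nu+1/n_j}\le\min\big\{\sqrt{2/n_j},\ \Delta_j+\sqrt{2/\nu}\big\}.$$
Taking $j=i$ gives $\Delta_h'<\sqrt{2/\nu}\le\sqrt{2/n_i}$. For $j\ne h,i$ we then get $\Delta_j'\le\Delta_h'+\Delta_j+\sqrt{2/n_j}\le3\sqrt{2/n_j}$. Hence
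$$\rho(\theta')\ge\sum_{j\ne i}(\Delta_j')^{-2}>\frac1{18}\sum_{j\ne h}n_j\ge\frac{|n|}{36}.$$
So $\theta'$ is separated by time $36\rho(\theta')$. ∎

### 6.9 Proof of Theorem 3

*Part 1.* We use Lemma 1 of Kaufmann et al. (2016). In our setting it says that, for a bounded stopping time $\sigma$ with vector of pull counts $N_\sigma$, and an event $E$ determined at time $\sigma$,
$$\tfrac12\|\theta-\theta'\|^2_{V(\mathbb E_\theta N_\sigma)}\ge\mathrm{kl}(\mathbb P_\theta(E),\mathbb P_{\theta'}(E)),$$
where $\mathrm{kl}$ is the binary relative entropy.

Let $\delta\to0$ along a sequence attaining the lower limit $H$, which we may assume finite. Define $N^\delta(t/u_\delta)=\mathbb E_\theta N_{\tau\wedge t}/u_\delta$ for integers $t$, and interpolate linearly. These maps are schedules. By Arzelà–Ascoli, a subsequence converges locally uniformly to a schedule $N$ of cost at most $H$.

Fix $\theta'\in\mathrm{Alt}(\theta)$ and $c>C$. Let $t=\lceil c\rho(\theta')u_\delta\rceil$, and let $E$ be the event that the algorithm returns $a^*(\theta')$ by time $t$. For small $\delta$, we have $\mathbb P_\theta(E)\le\delta$ and $\mathbb P_{\theta'}(E)\ge1-2\delta$. Therefore
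$$\frac{u_\delta}2\|\theta-\theta'\|^2_{V(N^\delta(t/u_\delta))}\ge(1-\delta)\log\frac1{2\delta}-\log2.$$
In the limit, $N(c\rho(\theta'))$ separates $\theta'$ from $\theta$. Letting $c\downarrow C$ shows that $N$ is $C$-feasible. So $H\ge\rho_C(\theta)$.

*Part 2.* We first strengthen schedules so that they also rule out easy parameters with the same best arm.

**Lemma 5.** *Let $N$ be $C$-feasible for $m\in\Theta$, with cost $H\le2\rho(m)$, and put $C'=C+8$. There is a schedule $N'$ with $|N'(t)|=\min(t,H)$ such that $N'(C'\rho(\theta))$ separates $\theta\in\Theta$ from $m$ whenever $\theta\in\mathrm{Alt}(m)$ or $C'\rho(\theta)\le H$.*

*Proof.* Let $\bar N=N(\infty)$ and, coordinatewise,
$$N'(t)=\min\Big\{\bar N,\ N\Big(\frac{Ct}{C'}\Big)+\frac{8t}{C'H}\bar N\Big\}.$$
This is a schedule of cost $H$. It satisfies $N'(C'\rho(\theta))\ge N(C\rho(\theta))$, which settles the case $\theta\in\mathrm{Alt}(m)$.

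Now let $a^*(\theta)=a^*(m)$ and $C'\rho(\theta)\le H$, and put $e=\|\theta-m\|_{V(\bar N)}$. By (2), every gap of $\theta$ is at most $1+e$ times the corresponding gap of $m$. Hence $\rho(m)\le(1+e)^2\rho(\theta)$. Since $\rho(m)/\rho(\theta)\ge C'/2\ge4$, it follows that
$$e^2\ge\frac{\rho(m)}{4\rho(\theta)}\ge\frac H{8\rho(\theta)}.$$
As $N'(C'\rho(\theta))\ge(8\rho(\theta)/H)\bar N$, the parameter $\theta$ is separated.

Finally, reparametrise $N'$ by its total mass. This only moves pulls earlier. ∎

*The algorithm.* We follow the explore-then-verify pattern of Karnin (2016), with Soft-GLUCB as a fallback. Put $\lambda=\sqrt d+\sqrt{2\log(3/\delta)}$ and $n=(\lambda+\lambda^{3/4})^2$, so that $n/u_\delta\to1$.

1. Pull each basis arm $\lceil\lambda\rceil$ times. Let $m$ be the first point of a fixed dense sequence in $\Theta$ that lies within $1/\lambda$ of the least squares estimate. Take a $(C+1)$-feasible schedule for $m$ of cost $H\le\min\{\rho_{C+1}(m)+1/\lambda,\,2\rho(m)\}$. It exists by Theorem 4(1), and it is fixed in advance for each $m$. Let $N'$ be given by Lemma 5, so that $C'=C+9$. If $H>\log\lambda$, go to step 3.
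2. Draw fresh samples in an order whose pull counts pass through $\lceil nN'(s)\rceil$ for every $s\in[0,H]$. After each pull, form the vector of residuals (reward minus $m^Tx$) of this step. Let $J$ be the norm of its projection on the column space of the design matrix. If $J>\lambda^{3/4}$, go to step 3. If this never happens, return $a^*(m)$.
3. Run Soft-GLUCB$(\delta/3,\delta/3,1/20)$ on fresh samples.

Condition on $m$ and fix a moment of step 2, with Gram matrix $V$. Then $\big|J-\|\theta-m\|_V\big|\le\chi$, where $\chi$ is the norm of the projected noise. By Gaussian concentration, $\mathbb P(\chi\ge\sqrt d+x)\le e^{-x^2/2}$. If $N'(s)$ separates $\theta$ from $m$, then $\|\theta-m\|_V\ge\lambda+\lambda^{3/4}$ at the corresponding moment. So step 2 passes the test at that moment with probability at most $\delta/3$.

*Correctness.* A wrong answer in step 2 requires $\theta\in\mathrm{Alt}(m)$, and then $N'(H)$ separates $\theta$ from $m$. So steps 2 and 3 each err with probability at most $\delta/3$.

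*Tail ratio.* Step 1 takes $o(u_\delta)$ pulls. Let $s=C'\rho(\theta)$. Either $s>H$, or $N'(s)$ separates $\theta$ from $m$. In both cases step 2 takes at most $ns+K$ pulls, except with probability $\delta/3$. By Section 6.6, for small $\delta$ step 3 takes at most $c_0\rho(\theta)u_\delta$ pulls, except with probability $\delta/3$. The tail ratio is thus $C+9+c_0$.

*Expectation.* The event $A=\{\|m-\theta\|_2\le\lambda^{-1/3}\}$ fails with probability $e^{-\Omega(\lambda^{1/3})}$. On $A$, for small $\delta$, we have $\mathrm{Alt}(m)=\mathrm{Alt}(\theta)$.

Let $N$ be $C$-feasible for $\theta$ with cost $H_0<\infty$, and put
$$k=\Big(1-\sqrt{H_0}\max_a|x_a^T(m-\theta)|\Big)^{-2}.$$
By the triangle inequality, $t\mapsto kN(t/k)$ is $kC$-feasible for $m$, with cost $kH_0$. On $A$ we have $k\to1$ uniformly, so $H\le\rho_C(\theta)+o(1)$.

On $A$ we also have $\|\theta-m\|_V=O(\lambda^{2/3})$ throughout step 2. So for small $\delta$, reaching step 3 requires $\chi\ge\lambda^{3/4}/2$ at one of $O(\lambda^2)$ moments. This has probability $o(1)$.

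Off $A$, step 2 takes at most $n\log\lambda+K$ pulls. Step 3, when reached, takes $O(u_\delta)$ pulls in expectation by Corollary 1. Altogether, $\mathbb E_\theta\tau\le(\rho_C(\theta)+o(1))\,u_\delta$. ∎
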